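# THE RATE OF GROWTH OF THE GENERALIZED VARIANCE OF HYPERBOLIC DECAY TIME SERIES

Claude

*Autonomous unpublished manuscript*

## Abstract

McLeod (1998) showed that the standardized generalized variance, $g(n)$, of a hyperbolic decay time series tends to infinity. It is shown here, with no further assumption, that $g(n)/n^{d^2}$ has a limit in $(0,\infty]$, where $d$ is the memory parameter. The limit is evaluated, its sharp lower bound is found, and the series for which it is finite are characterized. These results follow from an inequality and a limit theorem which hold for every purely nondeterministic series. It is also shown that the partial autocorrelation is asymptotic to $d/n$, and the excess prediction error to $d^2/n$, for every antipersistent series whose spectral density vanishes only at the origin. The same holds for strongly persistent series with positive spectral density and eventually convex autocovariance function.

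## 1. INTRODUCTION

Throughout, $Z_t$ is a real, covariance stationary, purely nondeterministic time series, scaled to have unit innovation variance. Its autocovariance function is $\gamma_Z(k)$ and its spectral density is $w(\lambda)/(2\pi)$. We write $z=e^{i\lambda}$, $\int a=(2\pi)^{-1}\int_{-\pi}^{\pi}a(\lambda)\,d\lambda$ and $\hat a(k)=\int a z^{-k}$. The function $\log w$ is integrable with mean zero, and its Fourier coefficients, $c_k$, are the cepstral coefficients. The transfer function of the random shock form is $\psi(z)=\exp\sum_{k\ge1}c_kz^k$, and $w=|\psi|^2$.

Let $\phi_k$ be the partial autocorrelation at lag $k$ and $\sigma_k^2$ the error variance of the one-step linear predictor based on $k$ observations. The generalized variance $g_Z(n)=\det(\gamma_Z(i-j))_{i,j=1}^n$ satisfies
$$g_Z(n)=\prod_{k=0}^{n-1}\sigma_k^2,\qquad \sigma_k^2=\prod_{j>k}(1-\phi_j^2)^{-1}.\tag{1}$$

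A superscript $0$ refers to fractionally differenced white noise, $Z^0_t$, with parameter $d$, $0<|d|<1/2$. Thus $w^0=|1-z|^{-2d}$, $c^0_k=d/k$ and, from Hosking (1981),
$$\phi_k^0=\frac d{k-d},\qquad \gamma^0(k)\sim\frac{\Gamma(1-2d)\sin\pi d}{\pi}\,k^{2d-1},\qquad (\sigma^0_k)^2=\frac{k!\,\Gamma(k+1-2d)}{\Gamma(k+1-d)^2}.$$
Multiplying the last of these over $k$ gives the known formula
$$g^0(n)\sim E(d)\,n^{d^2},\qquad E(d)=G(1-d)^2/G(1-2d),\tag{2}$$
where $G$ is the Barnes function.

We call $Z_t$ a hyperbolic decay series with parameter $d$ if
$$\gamma_Z(k)\sim L(k)\gamma^0(k),\qquad\text{and}\quad\sum_{k=-\infty}^{\infty}\gamma_Z(k)=0\ \text{ when } d<0,\tag{3}$$
where $L$ is positive and slowly varying. The series is strongly persistent if $d>0$ and antipersistent if $d<0$. The class of McLeod (1998), $\gamma_Z(k)\sim c_\gamma k^{-\alpha}$, corresponds to $\alpha=1-2d$ and to $L$ equal to the constant
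$$\kappa=\pi c_\gamma/\{\Gamma(1-2d)\sin\pi d\}.$$
The zero sum in (3) is not listed in his definition, but he uses it in the form $w(0)=0$. It is needed: adding independent white noise to an antipersistent $Z^0_t$ preserves the decay and makes the standardized generalized variance bounded.

McLeod (1998, Theorems 7 and 9) showed that $g_Z(n)\to\infty$. Divergence also follows from the sharp strong Szegő theorem, $\lim g_Z(n)=\exp\sum kc_k^2\le\infty$ (Ibragimov, 1968; Golinskii and Ibragimov, 1971). Neither result gives a rate. The Fisher–Hartwig formula gives $g_Z(n)\sim Cn^{d^2}$ when $w/w^0$ is positive and sufficiently smooth (Widom, 1973; Deift, Its and Krasovsky, 2014). Bradinoff and Duits (2026) obtain bounds beyond the Fisher–Hartwig class when $c_k=O(1/k)$. These hypotheses do not follow from (3), which allows $w$ to have further zeros and, when $d>0$, further poles.

The main result of this paper is that every series satisfying (3) has
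$$\lim_{n\to\infty}\frac{g_Z(n)}{n^{d^2}L(n)^d}=E(d)\,e^{J(Z)},\qquad J(Z)=\sum_{k\ge1}k\Big(c_k-\frac dk\Big)^2\in[0,\infty].\tag{4}$$
For smooth $w/w^0$ this is the Fisher–Hartwig formula. Since nothing is assumed here about $w/w^0$, (4) also gives a sharp lower bound for the whole class and a necessary and sufficient condition for the minimal rate. It is a special case of Theorem 3, which does not even require (3).

The prediction error itself has been studied under more special assumptions. Ibragimov and Solev (1968) showed that $\sigma_n^2-1$ is of exact order $1/n$ under a Hölder condition. The laws
$$\phi_n\sim d/n,\qquad \sigma_n^2-1\sim d^2/n\tag{5}$$
are due to Inoue (2000, 2008). For $d>0$ he obtained them under conditions on the coefficients of the random shock and inverted forms, which hold for completely monotone autocovariances. For $d<0$ he obtained them for fractional ARMA models. Chigansky and Kleptsyna (2025) proved (5), with remainder $O(n^{-2})$, for ARMA models driven by fractional Gaussian noise; see also Cai (2026). Theorem 5 proves (5) for all antipersistent series with $w>0$ away from the origin, and for strongly persistent series under one more condition on $\gamma_Z$.

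Below, $C$ denotes a constant which may depend on the series and on $d$, and may change from line to line.

## 2. A LOWER BOUND

For $n\ge2$ put $r=(n-1)/(n+1)$ and
$$F_Z(n)=\sum_{k=-\infty}^{\infty}\gamma_Z(k)r^{|k|}=\int\frac{n\,w(\lambda)}{1+(n^2-1)\sin^2(\lambda/2)}.\tag{6}$$
This is $1-r^2$ times the variance of the exponentially weighted sum $\sum_{j\ge0} r^jZ_{t-j}$. The integral shows that $F^0(n)$ is of exact order $n^{2d}$.

Let $u_k=\operatorname{artanh}\phi_k$ and $\ell(u)=2\log\cosh u$, so that $\ell(u_k)=-\log(1-\phi_k^2)$. By (1),
$$\log g_Z(n)=\sum_{k\ge1}\min(k,n)\,\ell(u_k),\qquad\log\gamma_Z(0)=\sum_{k\ge1}\ell(u_k).$$
In particular $u_k\to0$.

**Lemma 1.** *Fix $n\ge2$. To each series there correspond real numbers $\eta_1,\eta_2,\dots$, all zero for white noise, such that*
$$\log F_Z(n)=\sum_{k\ge1}\ell(u_k)+\eta_1.$$
*If primes refer to a second series, then for every $j\ge1$,*
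$$\eta_j-\eta_j'=2\sum_{k\ge j}p_jp_{j+1}\cdots p_k\,(u_k-u_k'),\tag{7}$$
*where $0<p_k\le r$ and*
$$1-p_k\le 4n^{-1}\exp\max\big(|2u_k+\eta_{k+1}|,\ |2u'_k+\eta'_{k+1}|\big).\tag{8}$$

**Proof.** We use Schur's algorithm and the theorem of Geronimus (Simon, 2005, §§1.3 and 3.1). They provide analytic functions $S_k$ on the unit disc, bounded by one and real on the real axis, such that
$$\gamma_Z(0)+2\sum_{k\ge1}\gamma_Z(k)z^k=\gamma_Z(0)\frac{1+zS_1}{1-zS_1},\qquad S_k=\frac{\phi_k+zS_{k+1}}{1+\phi_kzS_{k+1}}.$$
Put $\eta_k=2\operatorname{artanh}\{rS_k(r)\}$, so that $|\eta_k|\le\log n$. The first equation gives the formula for $\log F_Z(n)$. The second gives $\eta_k=T(2u_k+\eta_{k+1})$, where
$$T(x)=\log\frac{ne^x+1}{n+e^x},\qquad T'(x)=\frac{n^2-1}{n^2+1+2n\cosh x}.$$
Here $0<T'\le r$ and $1-T'(x)\le4e^{|x|}/n$. By the mean value theorem,
$$\eta_k-\eta'_k=p_k\{2(u_k-u_k')+\eta_{k+1}-\eta'_{k+1}\},$$
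with $p_k$ as stated. Iteration gives (7), since the $\eta$'s are bounded and $r<1$. ◇

Taking white noise as the second series gives
$$|2u_j+\eta_{j+1}|\le2\sum_{k\ge j}r^{k-j}|u_k|.\tag{9}$$
It also gives $\eta_1=2\sum q_ku_k$, where $q_k$ is decreasing in $k$ and $0<q_k\le r^k$. Hence
$$\log g_Z(n)-d\log F_Z(n)=\sum_{k\ge1}\big[\{\min(k,n)-d\}\,\ell(u_k)-2dq_ku_k\big].\tag{10}$$
The idea of controlling sums of the $\phi_k$ by $\sum k\phi_k^2$ appears in Damanik and Killip (2004). Eq. (10) turns it into an inequality for every sample size.

**Theorem 1.** *For every purely nondeterministic series with unit innovation variance, every $n\ge2$ and every $d\in[-1/2,1/2]$,*
$$g_Z(n)\ge(40n)^{-d^2}F_Z(n)^d.$$

**Proof.** For $|b|\le a$ and $a>0$, the infimum over $u$ of $a\ell(u)-2bu$ is $-a\,h(b/a)$, where
$$h(t)=(1+t)\log(1+t)+(1-t)\log(1-t)=\sum_{m\ge1}\frac{t^{2m}}{m(2m-1)}\le t^2+0.4\,t^4.$$
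So for $k\le n$ the $k$th term of (10) is at least $-d^2\{(k-\frac12)^{-1}+0.1(k-\frac12)^{-3}\}$. These terms total at least $-d^2(\log n+2.7+0.85)$.

For $k>n$ the $k$th term is at least $-1.4\,d^2r^{2k}/(n-\frac12)$. Since $r^n\le e^{-2}$, we have $\sum_{k>n}r^{2k}\le e^{-4}(n-1)/4$. These terms therefore total at least $-0.01\,d^2$. Finally $3.56<\log40$. ◇

## 3. A LIMIT THEOREM

Fix $d$ with $0<|d|<1/2$. In this section (3) is not assumed. Put $\delta_k=u_k-u_k^0$ and
$$\Delta_k=(k-d)\{\ell(u_k)-\ell(u_k^0)\}-2d\,\delta_k,\qquad I(Z)=\sum_{k\ge1}\Delta_k.$$
In terms of the partial autocorrelations,
$$\Delta_k=k\log\frac{k}{(k-d)(1+\phi_k)}+(k-2d)\log\frac{k-2d}{(k-d)(1-\phi_k)}.$$
Since $(k-d)\ell'(u_k^0)=2d$ and $\ell''>0$, we have $\Delta_k\ge0$. Since $u_k$ and $u_k^0$ are bounded, $\Delta_k$ lies between two positive multiples of $k\delta_k^2$. Therefore
$$I(Z)<\infty\iff\sum k\delta_k^2<\infty\iff\sum k(\phi_k-d/k)^2<\infty.\tag{11}$$
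Define
$$R_Z(n)=\log\frac{g_Z(n)}{g^0(n)}-d\log\frac{F_Z(n)}{F^0(n)}.$$

**Theorem 2.** *As $n\to\infty$, $R_Z(n)\to I(Z)$, whether $I(Z)$ is finite or not. If it is finite, then $F_Z(n)=n^{2d+o(1)}$.*

**Proof.** Suppose first that $I(Z)<\infty$, and fix $\theta\in(2|d|,1)$. We have $|u_k|\le|d|/k+C/k^2+|\delta_k|$. For $1\le j\le n$ the Cauchy–Schwarz inequality gives
$$\sum_{k=j}^n|\delta_k|\le C\{1+\log(n/j)\}^{1/2},\qquad\sum_{k>n}r^{k-n}(k^{-1}+|\delta_k|)\le C.$$
So (9) implies $|2u_j+\eta_{j+1}|\le\theta\log(n/j)+C$. The same bound holds for $Z^0$.

Apply Lemma 1 to the pair $Z$, $Z^0$. By (8), $1-p_j\le Cn^{-1}(n/j)^\theta$ for $j\le n$. Hence $1-p_1\cdots p_k\le C(k/n)^{1-\theta}$ for $k\le n$, and (7) gives
$$\Big|\eta_1-\eta_1^0-2\sum_{k\le n}\delta_k\Big|\le C\sum_{k\le n}(k/n)^{1-\theta}|\delta_k|+2\sum_{k>n}r^k|\delta_k|.$$
For fixed $K$ the terms with $k\le K$ tend to zero. By the Cauchy–Schwarz inequality the others total at most $C(\sum_{k>K}k\delta_k^2)^{1/2}$. Thus
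$$\eta_1-\eta_1^0=2\sum_{k\le n}\delta_k+o(1).\tag{12}$$

Next, $|\ell(u_k)-\ell(u_k^0)|\le C(|\delta_k|/k+\delta_k^2)$, so $n\sum_{k>n}|\ell(u_k)-\ell(u_k^0)|\to0$. It follows that
$$R_Z(n)=\sum_{k\ge1}\{\min(k,n)-d\}\{\ell(u_k)-\ell(u_k^0)\}-d(\eta_1-\eta_1^0)=\sum_{k\le n}\Delta_k+o(1).$$
Eq. (12) also shows that $\log\{F_Z(n)/F^0(n)\}=O(\sqrt{\log n})$.

Now suppose that $I(Z)=\infty$. Put
$$m_k=2du_k^0-(k-d)\ell(u_k^0)=(k-d)h(\phi_k^0)=d^2/k+O(k^{-2}),$$
and note that $m_k\ge0$. Since $0<q_k\le1$ and $\ell\ge0$, the $k$th term of (10), for $k\le n$, is at least
$$q_k\{(k-d)\ell(u_k)-2du_k\}=q_k(\Delta_k-m_k).$$
The terms with $k>n$ total at least $-0.01\,d^2$, as in the proof of Theorem 1. By (2) and the order of $F^0(n)$,
$$\log g^0(n)-d\log F^0(n)=-d^2\log n+O(1)=-\sum_{k\le n}m_k+O(1).$$
Therefore
$$R_Z(n)\ge\sum_{k\le n}\{q_k\Delta_k+(1-q_k)m_k\}-C.$$
Fix $K$, let $n\ge K$, and recall that $q_k$ is decreasing. If $q_K\ge\frac12$, the sum is at least $\frac12\sum_{k\le K}\Delta_k$. Otherwise it is at least $\frac12\sum_{k=K}^nm_k$, which tends to infinity with $n$. So $\liminf R_Z(n)\ge\frac12\sum_{k\le K}\Delta_k-C$ for every $K$, and $R_Z(n)\to\infty$. ◇

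To express $I(Z)$ through the spectral density we filter the series. Call a real polynomial $\Theta$ *admissible* if $\Theta(0)=1$ and it has no zeros in $|z|\le1$. Then $\log\Theta(z)=\sum_{k\ge1}t_kz^k$, where $t_k$ decays exponentially. If $B$ is the backshift operator, $Y_t=\Theta(B)Z_t$ has unit innovation variance and cepstral coefficients $c_k+t_k$. Write $v_k=c_k-d/k$.

The first part of the next lemma is a classical case of relative Szegő asymptotics; see Duits and Kozhan (2019) for general results.

**Lemma 2.** *Let $Y_t=\Theta(B)Z_t$ with $\Theta$ admissible. Then*
$$\log\{g_Y(n)/g_Z(n)\}\to\sum k(2c_kt_k+t_k^2).$$
*If also $I(Z)<\infty$, then*
$$I(Y)=I(Z)+\sum k(2v_kt_k+t_k^2).\tag{13}$$

**Proof.** For the moment allow $w$ not to be even, so that the $c_k$ may be complex. Let $D_n(w)$ be the Gram determinant of $1,z,\dots,z^{n-1}$ in $L^2(w)$. For $|a|<1$, passing to the basis $1,(z-a),\dots,(z-a)z^{n-1}$ gives
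$$D_{n+1}(w)=D_n(|z-a|^2w)\,\min\Big\{\int|P|^2w:\ \deg P\le n,\ P(a)=1\Big\}.$$
The function $\psi$ is outer, so its polynomial multiples are dense in the Hardy space $H^2$. The minimum therefore tends to $(1-|a|^2)|\psi(a)|^2$. The case $a=0$ gives $D_{n+1}(w)/D_n(w)\to1$. Hence
$$\log\frac{D_n(|1-\bar az|^2w)}{D_n(w)}\to-2\operatorname{Re}\sum c_ka^k-\log(1-|a|^2)=\sum k\big(|c_k-\bar a^k/k|^2-|c_k|^2\big).$$
The numbers $c_k-\bar a^k/k$ are the cepstral coefficients of $|1-\bar az|^2w$. Applying this to the linear factors of $\Theta$ in turn proves the first assertion.

Since $|\Theta(z)|^2$ is smooth and even in $\lambda$, it equals $\Theta(1)^2+O(\sin^2(\lambda/2))$. By (6), $F_Y(n)=\Theta(1)^2F_Z(n)+O(1/n)$. If $I(Z)<\infty$, then $nF_Z(n)\to\infty$ by Theorem 2, so $\log\{F_Y(n)/F_Z(n)\}\to2\sum t_k$. Eq. (13) follows from Theorem 2 applied to $Y$ and to $Z$. ◇

**Theorem 3.** *For every purely nondeterministic series with unit innovation variance, and every $d$ with $0<|d|<1/2$, we have $I(Z)=J(Z)$. Consequently*
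$$\lim_{n\to\infty}\frac{g_Z(n)}{g^0(n)}\Big\{\frac{F^0(n)}{F_Z(n)}\Big\}^d=\exp\sum_{k\ge1}k\Big(c_k-\frac dk\Big)^2,\tag{14}$$
*where the two sides are finite or infinite together.*

**Proof.** Let $Q$ be a real polynomial with $Q(0)=0$. The Taylor polynomials $\Theta$ of $e^Q$ are eventually free of zeros in $|z|\le2$, and $\log\Theta\to Q$ uniformly there. So there are admissible $\Theta$ with $\sup_k2^k|t_k-\hat Q(k)|$ as small as we please.

To show $J\le I$, suppose that $I(Z)<\infty$. Since $I(Y)\ge0$, eq. (13) gives
$$I(Z)\ge-\sum k(2v_kt_k+t_k^2)$$
for every admissible $\Theta$. The $v_k$ are bounded. Approximating $Q=-\sum_{k\le K}v_kz^k$ gives $I(Z)\ge\sum_{k\le K}kv_k^2$, and $K$ is arbitrary.

To show $I\le J$, suppose that $J(Z)<\infty$. Choose admissible $\Theta_N$ whose coefficients $t_{N,k}$ satisfy $\sum_kk(t_{N,k}-v_k)^2\to0$. Let $Y^{(N)}_t=\Theta_N(B)Z^0_t$. Applying (13) to $Z^0$ gives
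$$I(Y^{(N)})=\sum_kkt_{N,k}^2\to J(Z).$$

Also $\log|\Theta_N|^2\to\log(w/w^0)$ in $L^2$, so $|\Theta_N|^2w^0\to w$ in measure. For a positive integer $p$, apply the first part of Lemma 2 to white noise and the filter $\Theta_N^p$. The generalized variance is nondecreasing in $n$ by (1), so its value at $n=1$ satisfies
$$\int|\Theta_N|^{2p}\le\exp\Big(p^2\sum_kkt_{N,k}^2\Big).$$
This is bounded in $N$. As $w^0\in L^q$ for some $q>1$, the functions $|\Theta_N|^2w^0$ are uniformly integrable, and they converge to $w$ in $L^1$.

Thus each autocovariance of $Y^{(N)}$, and so each partial autocorrelation, converges to that of $Z$. The terms $\Delta_k$ are nonnegative, so Fatou's lemma gives $I(Z)\le\liminf I(Y^{(N)})=J(Z)$. Eq. (14) now follows from Theorem 2. ◇

At $d=0$, eq. (14) is the theorem of Golinskii and Ibragimov (1971). The identity $I=J$ is a sum rule in the sense of Simon (2005), and the use of semicontinuity in proving such rules is standard. Sum rules relative to other reference spectra are given by Gamboa, Nagel and Rouault (2016).

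## 4. HYPERBOLIC DECAY TIME SERIES

We may assume that $L$ is bounded away from zero and infinity on bounded subsets of $[1,\infty)$. The uniform convergence theorem and Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorems 1.2.1 and 1.5.6) then give the following. If $\rho(k)\sim L(k)$ and $\epsilon>0$, then
$$\sup_{k\ge1}\ \max(k/n,\,n/k)^{-\epsilon}\,\big|\rho(k)/L(n)-1\big|\to0\qquad\text{as }n\to\infty.\tag{15}$$

**Theorem 4.** *Every hyperbolic decay series (3) satisfies (4). Moreover:*

*(i) If $L\equiv\kappa$, then $\lim g_Z(n)/n^{d^2}\ge E(d)\kappa^d$. Equality holds only for fractionally differenced white noise. For each $\kappa>0$ the bound is best possible.*

*(ii) The limit in (4) is finite if and only if $\sum k(\phi_k-d/k)^2<\infty$. In that case $n(\sigma_n^2-1)\to d^2$.*

*(iii) In all cases $\limsup n(\sigma_n^2-1)\ge d^2$.*

**Proof.** If $d>0$, write $F_Z(n)=\gamma_Z(0)+2\sum_{k\ge1}\gamma_Z(k)r^k$, where $r^k\le e^{-2k/n}$. If $d<0$, use the zero sum to write $F_Z(n)=-2\sum_{k\ge1}\gamma_Z(k)(1-r^k)$, where $1-r^k\le\min(1,2k/n)$. In either case (15), with $\rho=\gamma_Z/\gamma^0$ and $\epsilon$ small, gives
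$$F_Z(n)/L(n)-F^0(n)=o(n^{2d}).$$
So $F_Z(n)\sim L(n)F^0(n)$, and (4) follows from (2) and (14).

(i) We have $J(Z)\ge0$, with equality only if $w=w^0$. For sharpness let $A_N=\sum_{k\le N}1/k$. Take $v_k=(\log\kappa)/(2kA_N)$ for $k\le N$, and $v_k=0$ otherwise. Then $\gamma_Z$ is the convolution of $\gamma^0$ with an exponentially decaying sequence whose sum is $\kappa$. So (3) holds with $L\equiv\kappa$, while $J(Z)=(\log\kappa)^2/(4A_N)\to0$.

(ii) The equivalence follows from (11) and Theorem 3. The condition implies $\sum_{k>n}(\phi_k-d/k)^2=o(1/n)$. Hence $\sum_{k>n}\phi_k^2\sim d^2/n$, and (1) applies.

(iii) By (1) and (4), $\sum_{k<n}(\sigma_k^2-1)\ge\log g_Z(n)\ge\{d^2-o(1)\}\log n$. ◇

The exponent can exceed $d^2$. Take
$$w=|1-z|^{-2d}|1+z|^{-2e},\qquad -1/2<e<d,\quad e\ne0.\tag{16}$$
The singularity at $\pi$ contributes $O(k^{2e-1})$ to $\gamma_Z(k)$, so (3) holds. Here $\phi_k=\{d+(-1)^ke\}/(k-d-e)$ (Bracciali, Rampazzi and Silva Ribeiro, 2023, §4.5). By (1), $g_Z(n)$ is of exact order $n^{d^2+e^2}$.

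## 5. PARTIAL AUTOCORRELATION AND PREDICTION ERROR

Let $\nabla\gamma(k)=\gamma(k)-\gamma(k-1)$. For $d>0$ consider the condition
$$\nabla\gamma_Z(k)\sim L(k)\nabla\gamma^0(k).\tag{17}$$
By the monotone density theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.7.2), it follows from (3) if $\gamma_Z$ is eventually convex.

Put
$$W=w,\quad\tau=1-2d\quad\text{if }d<0;\qquad W=(1-z)w,\quad\tau=2-2d\quad\text{if }d>0.$$
Define $W^0$ in the same way, and assume (17) if $d>0$. In both cases $1<\tau<2$ and $|W^0|=|1-z|^{\tau-1}$. Furthermore
$$\sum_k\hat W(k)=\sum_k\hat W^0(k)=0,\qquad \hat W(k)\sim L(|k|)\hat W^0(k)\quad\text{as }|k|\to\infty,\tag{18}$$
and $|\hat W^0(k)|$ is of exact order $|k|^{-\tau}$. In particular $w$ is continuous for $\lambda\ne0$. The rest of this section proves (5) when, in addition, $w>0$ for $\lambda\neq0$.

We use a dyadic decomposition of the usual Littlewood–Paley kind. Fix $s\in(1,\tau)$. Let $M$ and $N$ range over $1,2,4,\dots$, and define
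$$\|a\|_M=\sup_k\,M(1+|k|/M)^s|\hat a(k)|.$$
The following hold with constants independent of $M$.

(a) $\sup|a|\le C\|a\|_M$ and $\|a_1a_2\|_M\le C\|a_1\|_M\|a_2\|_M$. The norms $\|\cdot\|_M$ and $\|\cdot\|_{2M}$ are equivalent.

(b) If $a$ is smooth, vanishes for $|\lambda|>4/M$, and $|a^{(j)}|\le KM^j$ for $j=0,1,2$, then $\|a\|_M\le CK$.

For (a), note that $\sum_kM^{-1}(1+|k|/M)^{-s}\le C$ and that one of $|j|$, $|k-j|$ is at least $|k|/2$. For (b), integrate by parts twice.

Let $\zeta$ be smooth, even and nonincreasing on $[0,\infty)$, with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. On $[-\pi,\pi]$ put $\zeta_1=1$ and $\zeta_M(\lambda)=\zeta(M\lambda)$ for $M\ge2$. Put
$$\chi_M=\zeta_M-\zeta_{2M},\qquad\chi_M^*=\chi_{M/2}+\chi_M+\chi_{2M},\qquad\chi_{1/2}=0.$$
Then $\sum_M\chi_M=1$ for $\lambda\ne0$, $\chi_M$ vanishes for $|\lambda|\le1/(2M)$, and $\chi_M^*=1$ on the support of $\chi_M$. Call a function $a$ *negligible* if $\|\chi_Ma\|_M$ is finite for every $M$ and tends to zero as $M\to\infty$.

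**Lemma 3.** *(i) If $a=\sum b_kz^k$ converges absolutely and $\sum b_k=0$, then*
$$\|\chi_Ma\|_M\le C\Big\{M^{-1}\sum_{|k|\le M}|kb_k|+M\sup_{|k|>M}(|k|/M)^s|b_k|\Big\}.$$
*(ii) If $a$ is negligible, then so is $e^{ia}-1$, and $\hat a(k)=o(1/|k|)$.*

**Proof.** (i) Write
$$a=\sum_{|k|\le M}b_k(z^k-1)+\sum_{|k|>M}b_kz^k-\sum_{|k|>M}b_k.$$
By (b), $\|\chi_M(z^k-1)\|_M\le C|k|/M$ for $|k|\le M$. The $\|\cdot\|_M$ norm of the second sum and the modulus of the third are both at most $CM\sup_{|k|>M}(|k|/M)^s|b_k|$. Now use (a) and $\|\chi_M\|_M\le C$.

(ii) The first claim follows from (a) and the expansion $\chi_M(e^{ia}-1)=\chi_M\sum_{j\ge1}(i\chi_M^*a)^j/j!$. For the second, $a$ is bounded by (a), and summing over $M$ gives
$$|k\hat a(k)|\le\sum_M\|\chi_Ma\|_M\min\{|k|/M,\ (M/|k|)^{s-1}\}.$$
This tends to zero as $|k|\to\infty$. ◇

Let $\omega=\psi/\bar\psi$ on the unit circle, and put $\beta_k=-\hat\omega(-k)$, which is real. For $Z^0$ we have $\omega^0=e^{id(\pi-\lambda)}$ on $(0,2\pi)$, so
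$$\beta_k^0=\frac{\sin\pi d}{\pi(k-d)}.$$

**Lemma 4.** *Suppose that (18) holds and $w>0$ on $(0,\pi]$. Then $w(\lambda)\sim|\lambda|^{-2d}L(1/|\lambda|)$ as $\lambda\to0$, and $\beta_k=\beta_k^0+o(1/k)$ as $k\to\infty$.*

**Proof.** Let $V=\log(w/w^0)$, so that $e^V=W/W^0$.

*Step 1.* Apply Lemma 3(i) with $b_k=\hat W(k)/L(M)-\hat W^0(k)$. Estimate $b_k$ for $k\neq0$ by (15), with $\epsilon<\min(2-\tau,\tau-s)$. This gives
$$\|\chi_M\{W/L(M)-W^0\}\|_M=o(M^{1-\tau}).$$
By (b), $\|\chi_M^*/W^0\|_M\le CM^{\tau-1}$. Hence $\|\chi_M\{e^V/L(M)-1\}\|_M\to0$.

Since $L(2M)/L(M)\to1$, the same holds with $\chi_M^*$ in place of $\chi_M$. By (a), this proves the assertion about $w$. The power series for the logarithm then gives
$$\|\chi_M\{V-\log L(M)\}\|_M\to0.\tag{19}$$

The norm in (19) is finite for every $M$, by the Wiener–Lévy argument. Indeed, the functions with $\hat a(k)=o(|k|^{-s})$ form a Banach algebra in which the trigonometric polynomials are dense. Since $\|z^k\|_1$ grows polynomially in $|k|$, its characters are the point evaluations. The strictly positive function $\chi_M^*e^V+1-\chi_M^*$ belongs to this algebra, and therefore so does its logarithm. That logarithm equals $V$ on the support of $\chi_M$.

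*Step 2.* We show that the conjugate function $\tilde V$ is negligible. With the convention $L(1/2)=1$, put
$$U_N=\chi_N\{V-\log L(N)\}+\zeta_N\log\{L(N)/L(N/2)\}.$$
Summation by parts gives $V=\sum_NU_N$ for $\lambda\ne0$. Each $U_N$ is even, and for $N\ge2$ it vanishes when $|\lambda|\ge2/N$. By (19), $\epsilon_N=\|U_N\|_N\to0$. The series converges in $L^2$, so $\tilde V=\sum_N\tilde U_N$ in $L^2$.

The Fourier coefficients of $\tilde U_N$ are $-i\operatorname{sgn}(k)\hat U_N(k)$. They are odd in $k$, so they sum to zero, and they are bounded by $\epsilon_NN^{s-1}|k|^{-s}$. Lemma 3(i) gives
$$\|\chi_M\tilde U_N\|_M\le C\epsilon_N(N/M)^{s-1},$$
which we use for $N\le4M$.

For $N\ge8M$, the supports of $\chi_M$ and $U_N$ are at least $1/(4M)$ apart. On the support of $\chi_M$,
$$\tilde U_N(\lambda)=\frac1{2\pi}\int_{-2/N}^{2/N}\cot\Big(\frac{\lambda-t}2\Big)U_N(t)\,dt.$$
Its $j$th derivative there is at most $C\epsilon_NM^{j+1}/N$, for $j=0,1,2$. So $\|\chi_M\tilde U_N\|_M\le C\epsilon_NM/N$ by (b). Summing the two bounds over $N$ shows that $\tilde V$ is negligible.

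*Step 3.* Since $\log(\psi/\psi^0)=(V+i\tilde V)/2$, we have $\omega-\omega^0=\omega^0(e^{i\tilde V}-1)$. By (b), $\|\chi_M^*\omega^0\|_M\le C$. So $\omega-\omega^0$ is negligible by (a) and Lemma 3(ii), and its Fourier coefficients are $o(1/|k|)$. ◇

**Theorem 5.** *Let $Z_t$ be a hyperbolic decay series with $w>0$ on $(0,\pi]$. If $d>0$, assume also (17), as is the case when $\gamma_Z$ is eventually convex. Then*
$$n\phi_n\to d,\qquad n(\sigma_n^2-1)\to d^2,$$
*and $g_Z(n)$ is regularly varying with index $d^2$.*

**Proof.** We first derive eq. (21) below. It is an operator form of the representation of Inoue (2008) and Bingham, Inoue and Kasahara (2012).

Let $P_n(z)$ be the prediction error polynomial of order $n$, with $P_n(0)=1$. The Yule–Walker equations say that the Fourier coefficients of $P_nw$ vanish at $1,\dots,n$. By the Durbin–Levinson recursion, those at $0$ and $n+1$ are $\sigma_n^2$ and $\phi_{n+1}\sigma_n^2$. Thus
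$$P_nw=\bar x+z^{n+1}y,\qquad x(0)=\sigma_n^2,\quad y(0)=\phi_{n+1}\sigma_n^2,\tag{20}$$
where $x$ and $y$ are power series in $z$ with real coefficients.

By Lemma 4 and Karamata's theorem, $w$ satisfies the Muckenhoupt condition: $\int_Aw\int_Aw^{-1}\le C|A|^2$ for all arcs $A$. Hence the projection onto nonnegative powers of $z$ is bounded on $L^2(1/w)$ (Hunt, Muckenhoupt and Wheeden, 1973). Since $P_nw\in L^2(1/w)$, both $x$ and $y$ lie in $H^1\cap L^2(1/w)$. As $\psi$ is outer, $X=x/\psi$ and $Y=y/\psi$ belong to $H^2$. We identify them with their coefficient sequences in $\ell^2$.

Divide (20) by $\bar\psi$, and multiply the complex conjugate of (20) by $z^n/\bar\psi$. This gives
$$P_n\psi=\bar X+z^{n+1}\omega Y,\qquad z^n\bar P_n\psi=z^n\omega X+\bar z\bar Y.$$
Both left-hand sides are in $H^2$, and the first has constant term one. Compare the coefficients of nonpositive powers in the first equation and of negative powers in the second. With $H=(\beta_{n+1+i+j})_{i,j\ge0}$ and $e_0=(1,0,0,\dots)'$, we obtain
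$$X=e_0+HY,\qquad Y=HX.$$

By Hilbert's inequality, the matrix $(1/(1+i+j))$ has norm at most $\pi$. So $\|H^0\|\le|\sin\pi d|<1$ for $n\ge1$, and by Lemma 4, $\|H-H^0\|\to0$. For large $n$ we may therefore solve for $Y=H(1-H^2)^{-1}e_0$. Its initial entry is $y(0)$, so with $\xi=He_0$,
$$\phi_{n+1}\sigma_n^2=\beta_{n+1}+\langle H(1-H^2)^{-1}\xi,\xi\rangle.\tag{21}$$

The same identity holds for $Z^0$. By Lemma 4,
$$\beta_{n+1}-\beta^0_{n+1}=o(1/n),\qquad\|\xi-\xi^0\|=o(n^{-1/2}),\qquad\|\xi^0\|=O(n^{-1/2}).$$
Subtracting the two versions of (21) gives $\phi_{n+1}\sigma_n^2=\phi_{n+1}^0(\sigma_n^0)^2+o(1/n)$. Both error variances tend to one, so $n\phi_n\to d$.

By (1), $n(\sigma_n^2-1)\to d^2$. Finally $g_Z(n+1)/g_Z(n)=1+\{d^2+o(1)\}/n$, which implies regular variation with index $d^2$. ◇

Neither extra hypothesis can be omitted, because (5) fails for the series (16). When $0<e<d$, that series has a positive spectral density but violates (17). When $e<d<0$, it is antipersistent with $w(\pi)=0$.

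## 6. CONCLUDING REMARKS

Theorem 4 shows that among all hyperbolic decay series with a given $d$ and constant $L$, none has a generalized variance of smaller order than fractionally differenced white noise. The departure from that model is measured by $J(Z)$, which Theorem 3 expresses either through the cepstrum or through the partial autocorrelations. As a numerical check, $E(0.4)\approx2.1995$, so (2) gives $g^0(10^7)\approx28.995$. Table I of McLeod (1998) has $28.9951$.

Relations (3) and (17) are preserved by ARMA filters with no zeros or poles on the unit circle. So Theorem 5 contains the first-order laws (5) for fractional ARMA models and for ARMA models driven by fractional Gaussian noise. It also covers completely monotone autocovariances. It does not give the remainder terms known for the special models. For strongly persistent series, a necessary and sufficient condition on $\gamma_Z$ for (5) is left open.
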